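# Persistent-Transient Reduction of Markov Chains without Exact Periodicity or Time-Scale Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider policy evaluation for finite Markov chains whose long-lived behavior is only approximately periodic or approximately reducible. The exact peripheral decomposition of Xu and Aggarwal classifies all such behavior as transient. We prove a quantitative decomposition that retains it.

Let $\tau_k$ be the first time at which no $k+1$ initial states can be reliably told apart. For every transition matrix $P$ with $\tau_k<\infty$, there are a Markov chain $\widetilde P$ on at most $k$ states and stochastic matrices $B,M$ such that
$$\|P^t-B\widetilde P^tM\|_\infty\le \mathrm{poly}(k)\,\frac{\tau_k}{t}\log\Big(2+\frac t{\tau_k}\Big)\qquad\text{for all }t\ge1 .$$
The reduced chain is a rotation of phases composed with a slow Markov chain. It predicts the $T$-step return of every reward bounded by one with error $\mathrm{poly}(k)\,\tau_k\log(2+T/\tau_k)$, and it recovers the gain and the peripheral profile exactly.

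The bounds do not depend on the number of states or on the smallest transition probability. They require no reversibility, aperiodicity, or gap between retained and discarded time scales. No $k$-state model is accurate before time $\tau_k$, and the rate $(\log t)/t$ is optimal.

## 1 Introduction

Evaluating a stationary policy amounts to describing the vectors $P^tr$ and their partial sums. Xu and Aggarwal [1] organize this description around the peripheral subspace $\mathcal K(P)$, which is spanned by the modes that never decay. On this subspace the chain permutes finitely many phases, and an initial state enters those phases through phase-offset absorption weights.

That description is exact, but it is discontinuous in $P$. If a cyclic schedule stalls with probability $10^{-9}$, its phases leave $\mathcal K(P)$, although they remain visible for about $10^9$ steps. The last appendix of [1] places such approximately persistent modes outside the scope of its guarantees. We ask whether every chain has a persistent-transient description of the behavior that merely outlasts a given time.

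Such a description should meet three requirements. It should be a Markov chain, with no more states than there are surviving modes. It should keep track of phase at every step. Finally, its errors must barely accumulate, since a constant error per step gives a linear error in returns.

The usual routes do not meet these requirements. Spectral truncation loses positivity and can be badly conditioned when there is no gap. Metastability theory works with a separation of time scales, and the gap-free theory of [2] needs reversibility. Making the chain lazy erases its phases. Passing to a power $P^D$ also fails: a common period $D$ can be superpolynomial in the number of phases, and a model of $P^D$ need not have a stochastic $D$th root.

We show that a single one-sided hypothesis suffices. A chain that cannot store $k+1$ symbols for $\tau$ steps behaves like a $k$-state chain at all times beyond $\mathrm{poly}(k)\,\tau$. The hypothesis is also necessary. The proof replaces the anchor states of [1] by anchor distributions at which the chain regenerates. The regeneration times are designed so that phases can be tracked exactly, even though the chain is not exactly periodic. Earlier work and the origins of our tools are discussed in Appendix A.

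**Contributions.**

- We construct one $k$-state model that approximates $P^t$ and all returns, for every initial state, reward and horizon (Theorem 1).
- We prove that loss of memory, contraction modulo a $k$-dimensional subspace, and approximation by a $k$-state chain occur at the same time, up to a factor $\mathrm{poly}(k)$ (Theorem 2).
- We show that the logarithm and a polynomial factor in $k$ are both necessary (Proposition 1).
- We recover the gain and the peripheral profile exactly, and we bound $\tau_k$ on both sides by the $(k+1)$st eigenvalue modulus (Corollaries 1 and 2).

## 2 Formulation

Let $P$ be a stochastic matrix on $\mathcal S=\{1,\dots,n\}$, with trajectory $(X_t)$. For a reward $r$, the return is $J_T=\sum_{t<T}P^tr$. The Cesàro limit of $P^t$ is $P^\infty$. We write $\|\cdot\|$ for the supremum norm and its operator norm, the largest absolute row sum.

Fix an integer $k\ge1$. We write $X\lesssim Y$, or $Y\gtrsim X$, if $X\le(2k)^CY$ for an absolute constant $C$. Constants in $O(\cdot)$ are absolute.

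**Definition 1 (Reduced model).** A *$k$-state model* is a triple $(B,\widetilde P,M)$ of stochastic matrices of sizes $n\times k'$, $k'\times k'$ and $k'\times n$, where $k'\le k$. Its prediction of $P^t$ is $B\widetilde P^tM$.

The matrix $B$ assigns an initial state to regimes, $\widetilde P$ evolves the regime, and $M$ gives the law of the state within each regime.

**Definition 2 (Memory time).** Set
$$\Theta_k(t)=\max_{x_0,\dots,x_k\in\mathcal S}\ \sum_{y}\max_{0\le i\le k}P^t(x_i,y),\qquad \tau_k=\inf\{t\ge1:\Theta_k(t)\le k+\tfrac34\}.$$

Suppose one of $k+1$ messages is encoded in $X_0$ and decoded from $X_t$. The smallest possible sum of the $k+1$ error probabilities is $k+1-\Theta_k(t)$. By linearity, randomized encoders and decoders do no better.

For $k=1$, the memory time is a mixing time: it is the first time at which any two rows of $P^t$ are within total variation distance $3/4$. Corollary 2 shows that $\tau_k$ is finite exactly when $k\ge\dim\mathcal K(P)$.

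## 3 Minimal reduced model

This section states the reduction and then shows that its size, its starting time and its rate cannot be substantially improved.

### 3.1 The reduction theorem

**Theorem 1 (Persistent-transient reduction).** Let $P$ be any finite stochastic matrix with $\tau=\tau_k<\infty$. There is a $k$-state model such that, for all $t\ge1$,
$$\|P^t-B\widetilde P^tM\|\lesssim \frac{\tau}{t}\log\Big(2+\frac t\tau\Big),\tag{1}$$
$$\Big\|\sum_{s<t}\big(P^s-B\widetilde P^sM\big)\Big\|\lesssim \tau\log\Big(2+\frac t\tau\Big).\tag{2}$$
Moreover, $\widetilde P=\Sigma K=K\Sigma$, where $\Sigma$ is a permutation matrix and $K$ is stochastic with $\|K-I\|\le1/\tau$.

The cycles of $\Sigma$ are the approximate periods. The factor $K$ describes phase slips and transitions between regimes. These may occur on many different time scales, and none of them has to be separated from $\tau$. The same model covers all of them. Bound (2) is stronger than the sum of the bounds (1), which would contain a squared logarithm.

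### 3.2 Minimality

**Theorem 2 (Approximate quotients are Markov models).** Suppose that $t\ge1$ and that a subspace $\mathcal V$ of dimension at most $k$ satisfies
$$\operatorname{dist}(P^tf,\mathcal V)\le\tfrac12\|f\|\qquad\text{for all }f,\tag{3}$$
over either $\mathbb R$ or $\mathbb C$. Then $\tau_k\le t$. Consequently, the following times agree up to a factor $(2k)^C$:

1. the memory time $\tau_k$;
2. the first $t\ge1$ for which (3) holds with some such $\mathcal V$;
3. the first $t\ge1$ for which some $k$-state model has error at most $1/2$ at all times $s\ge t$.

This is a quantitative counterpart of the minimal quotient theorem of [1]. The subspace $\mathcal V$ need not be invariant, and no positivity is assumed. For example, every stochastic matrix of rank $k$ has $\tau_k=1$. Its powers are therefore approximated by a $k$-state chain within $\mathrm{poly}(k)\log(2+t)/t$, whatever its nonnegative rank.

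As a second example, let $C_d$ be the cycle on $d$ states and let $P=((1-\eta)C_d+\eta I)\otimes Q$. Suppose $Q^{t_0}$ is within $1/2$ of a rank-one matrix. For every $\eta\in(0,1)$, the subspace $\mathcal K(P)$ contains only constants. Nevertheless $\tau_d\le t_0$, uniformly in $\eta$ and in the size of $Q$.

### 3.3 Sharpness

**Proposition 1 (Lower bounds).**

(a) There is an absolute constant $c_0>0$ such that, for every large $m$, some chain with $\tau_2=1$ satisfies
$$\sup_{t\ge2^m}\|P^t-B\widetilde P^tM\|\ge c_0\,m\,2^{-m}$$
for every $2$-state model.

(b) For every $k$, there is a chain with $\tau_k=1$ for which every $k$-state model has error at least $1/2$ at all times $t\le2k$.

By (a), the rate in (1) cannot be replaced by $o((\log t)/t)$. By (b), the prefactor must be at least of order $k/\log(2k)$. Theorem 1 is proved in Appendices B and C, and the other two results in Appendix D.

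## 4 Evaluation consequences of the reduction

Give the reduced chain the reward $Mr$, and let $\widetilde J_T$ be its return. Let $E=\lim_jP^{jq}$ and $\widetilde E=\lim_j\widetilde P^{jq}$ be the peripheral projections, where $q$ is a common multiple of all periods of both chains.

**Corollary 1 (Evaluation at every horizon).** The model of Theorem 1 satisfies, for all $r$, all $T\ge1$ and all $\gamma\in[0,1)$,
$$\|J_T-B\widetilde J_T\|\lesssim\tau\log(2+T/\tau)\,\|r\|,$$
$$\|(I-\gamma P)^{-1}r-B(I-\gamma\widetilde P)^{-1}Mr\|\lesssim\tau\log\Big(2+\frac1{(1-\gamma)\tau}\Big)\|r\|.$$
Moreover, $P^\infty r=B\widetilde P^\infty Mr$, and $P^tEr=B\widetilde P^t\widetilde EMr$ for all $t\ge0$.

The vector $Er$ is the persistent profile of [1] in the commuting gauge, so nothing that persists forever is lost. Slow effects, which can make the classical bias arbitrarily large, are carried by the reduced chain. The unexplained part of the return grows only logarithmically with the horizon.

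Order the eigenvalues of $P$, with multiplicity, so that $|\lambda_1|\ge\dots\ge|\lambda_n|$.

**Corollary 2 (Spectral form).** For $k<n$, with the convention $1/0=\infty$,
$$\frac1{1-|\lambda_{k+1}|}\lesssim\tau_k\le\frac{13\,n}{1-|\lambda_{k+1}|}.$$

The upper bound and Theorem 1 show that the $k$ slowest modes of any chain are approximated by a $k$-state chain, even when $|\lambda_k|=|\lambda_{k+1}|$. No eigenvector condition number appears. The lower bound does not involve $n$. It says that $k+1$ eigenvalues near the unit circle force $k+1$ initial states to remain distinguishable for a long time.

## 5 Construction of the model

### 5.1 Regenerating anchors

Set
$$h=8k^2\tau,\qquad \mathrm u_j(z)=\frac{1+z+\dots+z^{j-1}}j,\qquad \chi(z)=\mathrm u_h(z)\prod_{j=1}^k\mathrm u_j(z).$$
The coefficients of $\chi$ form a probability distribution. They are at most $1/h$, and $\deg\chi\le2h$. This distribution is uniform modulo every $d\le k$. Equivalently, $\chi$ vanishes at every root of unity of order between $2$ and $k$.

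**Proposition 2 (Regenerating anchors).** There are a nonempty finite set $A$, distributions $\mu_a$ on $\mathcal S$, and positive integers $d_a$ for $a\in A$, with
$$\sum_{a\in A}d_a\le k.$$
There are also a randomized stopping time $L$, a label $Y\in A$ known at time $L$, and a number $\ell$ with $2h\le\ell\lesssim h$, such that for every initial state $x$:

(a) $L\ge h$ and $\mathbb E_xe^{L/\ell}\le2$;

(b) conditionally on $(L,Y)$, the state $X_L$ has law $\mu_Y$;

(c) $\mathbb E_x[z^L;\,Y=a]=\Phi_{xa}(z)\,\chi(z^{d_a})$, where the power series $\Phi_{xa}$ has nonnegative coefficients.

The anchors are distributions because individual states may be visited extremely rarely. Property (c) takes the place of exact periodicity. The arrival time at $a$ contains an independent summand that preserves its residue modulo $d_a$ and removes all other relevant phase information.

### 5.2 The phase-offset model

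Write $\mathbb P_a,\mathbb E_a$ for a start from $\mu_a$. Let $\mu$ be the matrix with rows $\mu_a$, and let $D$ be diagonal with entries $D_a=\mathbb E_aL\in[h,\ell]$. Define
$$H(z)_{xa}=\mathbb E_x[z^L;Y=a],\qquad G(z)_{xy}=\mathbb E_x\sum_{s<L}z^s\mathbf 1\{X_s=y\},$$
$$F(z)=\mu H(z),\qquad U(z)=\mu\,G(z)\,\chi(zP)=\sum_sU_sz^s .$$

The reduced states are the pairs $(a,j)$ with $a\in A$ and $j\in\mathbb Z/d_a\mathbb Z$. Let $\Sigma$ move $(a,j)$ to $(a,j+1)$, and put
$$B\big(x,(a,j)\big)=\mathbb P_x\big(Y=a,\ -L\equiv j \bmod d_a\big),\qquad M\big((a,j),\cdot\big)=\frac{d_a}{D_a}\sum_{s\equiv j\bmod d_a}U_s(a,\cdot),$$
$$W\big((a,i),(b,j)\big)=\frac1{d_b}\sum_{q=0}^{d_b-1}\mathbb P_a\big(Y=b,\ i+qd_a-L\equiv j\bmod d_b\big).$$
Finally, let $\widehat D$ be diagonal with entry $D_a$ at $(a,j)$, and set
$$K=\exp\big(-\widehat D^{-1}(I-W)\big),\qquad \widetilde P=\Sigma K .$$

The matrices $B$, $W$ and $K$ are stochastic. So is $M$, because $\chi$ is uniform modulo $d_a$. Both $W$ and $\widehat D$ commute with $\Sigma$, and $\|K-I\|\le2/h$. The matrix $B$ is the phase-offset absorption basis of [1], with absorption replaced by regeneration.

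Two facts keep the errors of this model from accumulating. A polygon with few vertices cannot rotate without changing its support function, which gives a resolvent bound (Lemma 6). A bounded martingale with few values has bounded expected total variation, which controls the timing error over arbitrarily many regime changes (Lemma 8).

## 6 Conclusion

A persistent-transient description exists at every scale. The behavior that survives beyond $\tau_k$ is a rotation composed with a slow chain on at most $k$ states, and this chain evaluates every reward at every horizon.

The result is structural. We make no claim about the sample or computational cost of finding the model. The exponent of $k$ produced by the proof is very large, and its optimal value remains open.

## A Related work

We group earlier results by the hypothesis under which a reduced chain is obtained.

### A.1 Exact structure and separated time scales

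The decomposition in [1] concerns the case $k=\dim\mathcal K(P)$. Its constants depend on the quotient norm, and its coordinates depend on the exact support graph. We take from it the question, the use of anchors, and the phase-offset weights.

Aggregation theory and metastability treat families of chains with a small parameter [3, 4, 5, 6]. Some of these results are uniform in time, and [4] allows periodic components. Kitaev [7] obtains a dimension-free factorization of an almost idempotent channel, and [8] constructs reduced dynamics from almost idempotence. For $P^\tau$, that hypothesis says that the chain barely changes between times $\tau$ and $2\tau$. Theorem 1 allows the surviving modes to rotate or decay substantially during this interval.

### A.2 Reduction without a gap

The closest result is that of Fornace and Lindsey [2]. They prove gap-free bounds of order $1/t$ for irreducible, reversible, continuous-time chains. Their Markov compression is controlled in nuclear norm by a Nyström error of selected states, which in general grows with $n$. Like them, we compare resolvents along a contour. Their resolvent estimates use self-adjointness, which Lemmas 6–8 replace here. Our bound holds in total variation from every initial state and allows oscillating modes.

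Kontoyiannis and Meyn [9] characterize approximability by finite hidden Markov models, with a number of states that may grow with the accuracy. Michel and Siegle [10] bound the error of a given reduction through its one-step defect.

### A.3 Origins of the tools

- The sum in Definition 2 is the max-Doeblin coefficient [11] of $k+1$ rows.
- Small sets and splitting are classical [12], and [13] derives latent chains from transition densities. Lemma 1 obtains polynomial constants by the dependent random choice argument behind the Balog–Szemerédi–Gowers theorem [14].
- Lemma 2 applies the maximal-volume principle [15] to the root weights of random spanning forests [16].
- Lemma 4 is a version of Vinogradov's lemma; see [17].
- Lemma 6 adapts the polygon idea of [18].
- The variation estimate in Lemma 8 is related to Doob's upcrossing inequality and its use in [19].
- The Blaschke product argument for Corollary 2 follows the approach of [20].

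All lemmas are proved below in the form needed.

## B Proof of Proposition 2

We first find polynomially many regeneration distributions. We then select anchors among them, determine their periods, and shape the arrival times.

### B.1 Regeneration

**Lemma 1 (Polynomial small sets).** There are $m\lesssim1$ and $\beta\gtrsim1$ depending only on $k$, distributions $\mu_1,\dots,\mu_m$, and a map $\mathrm{lab}:\mathcal S\to\{1,\dots,m\}$ such that $P^h(x,\cdot)\ge\beta\mu_{\mathrm{lab}(x)}$ for all $x$.

*Proof.* Let $\nu_0=0$ and $\nu_j=\nu_{j-1}\vee P^\tau(x_j,\cdot)$, where $x_j$ maximizes the gain in total mass. The gains are nonincreasing, the first is $1$, and the first $k+1$ sum to at most $k+3/4$. The $(k+1)$st is therefore at most $1-1/(4k)$. Hence every measure $P^\tau(x,\cdot)\wedge\nu_k$ has mass at least $1/(4k)$.

Normalize these measures to obtain a stochastic matrix $Q$, and normalize $\nu_k$ to obtain a distribution $\pi$. With $\kappa=4k^2$,
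$$P^\tau\ge Q/(4k),\qquad Q(x,y)\le\kappa\pi(y).$$
Put $q_j(x,y)=Q^j(x,y)/\pi(y)\le\kappa$ for $y$ in the support of $\pi$.

Let $u,v,w$ be independent with law $\pi$. Set $\eta=1/(32\kappa^3)$ and
$$e(v)=\mathbb E_{u,w}\big[q_1(u,v)q_1(v,w)\mathbf 1\{q_2(u,w)<\eta\}\big].$$
Then $\mathbb E e(v)=\mathbb E[q_2(u,w)\mathbf 1\{q_2(u,w)<\eta\}]\le\eta$. Call $v$ *good* if $e(v)\le1/(8\kappa^2)$. The other points have $\pi$-measure at most $1/(4\kappa)$.

Define $I_v=\{x:q_2(x,v)\ge\frac12\}$ and $O_v=\{y:q_2(v,y)\ge\frac12\}$. For good $v$, $x\in I_v$ and $y\in O_v$,
$$\begin{aligned}q_4(x,y)&\ge\frac\eta{\kappa^2}\,\mathbb E_{u,w}\big[q_1(x,u)q_1(u,v)q_1(v,w)q_1(w,y)\mathbf 1\{q_2(u,w)\ge\eta\}\big]\\&\ge\frac\eta{\kappa^2}\big(q_2(x,v)q_2(v,y)-\kappa^2e(v)\big)\ge\frac\eta{8\kappa^2}.\end{aligned}$$

A function with values in $[0,\kappa]$ and $\pi$-mean $1$ is at least $1/2$ on a set of measure at least $1/(2\kappa)$. Thus $\pi(O_v)\ge1/(2\kappa)$, and every $x$ lies in $I_v$ for a set of good $v$ of measure at least $1/(4\kappa)$.

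Sample $m=8\kappa^2$ points independently from $\pi$ conditioned on being good. Each $x$ lies outside all their sets $I_v$ with probability at most $e^{-2\kappa}\le1/(2\kappa)$. So for some good $v_1,\dots,v_m$, the union of the $I_{v_a}$ has $\pi$-measure at least $1-1/(2\kappa)$. Every row of $Q$ gives this union mass at least $1/2$.

Choose $a=\mathrm{lab}(x)$ with $Q(x,I_{v_a})\ge1/(2m)$. Then
$$Q^5(x,\cdot)\ge\frac{\eta}{32m\kappa^3}\,\pi(\cdot\mid O_{v_a}).$$
Take $\mu_a=\pi(\cdot\mid O_{v_a})P^{h-5\tau}$ and $\beta=(4k)^{-5}\eta/(32m\kappa^3)$. ∎

Run the chain in consecutive *rounds*. A round begins with a wait of independent uniform length in $\{0,\dots,h-1\}$, during which the chain moves as usual. A block of $h$ further steps follows. If the block leads from $x$ to $y$, put a *mark* with label $\mathrm{lab}(x)$ at its end with probability $\beta\mu_{\mathrm{lab}(x)}(y)/P^h(x,y)$. This has three consequences.

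- **(M1)** Each round is marked with conditional probability $\beta$. From the start of any round, the conditional mean time to the next mark is at most $2h/\beta$.
- **(M2)** Given the past up to the start of a block, and given a mark with label $a$ at its end, the final state has law $\mu_a$. In particular, successive labels form a Markov chain, whose matrix we call $P^\circ$.
- **(M3)** Each fixed time $s$ carries a mark with probability at most $1/h$. Indeed, at most one round starts in $[s-2h+1,s-h]$, and such a round ends at $s$ with conditional probability $1/h$.

### B.2 Anchors and periods

Set
$$\Gamma=2m/\beta,\qquad\theta=\frac1{160k\Gamma},\qquad\Gamma_0=\lceil4\Gamma/\theta\rceil,\qquad\Gamma_1=\frac{(200\Gamma_0^2)^2}{4\theta},\qquad\Lambda=(2500k^2\Gamma_0\Gamma_1)^2 .$$
These numbers depend only on $k$. We have $\theta\gtrsim1$, the others are $\lesssim1$, and $\Lambda\ge4/\theta$.

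**Lemma 2 (Choice of anchors).** There is a nonempty set $A$ of labels with the following property. If $(L^\circ,Y^\circ)$ are the time and label of the first mark with label in $A$, then for $x\in\mathcal S$ and $a\in A$,
$$\mathbb E_xL^\circ\le\Lambda\Gamma h,\qquad\mathbb E_aL^\circ\le\Gamma h,\qquad\mathbb P_a(Y^\circ\ne a)\le1/\Lambda .$$

*Proof.* Let $\mathrm{vol}(A)$ be the principal minor of $I-P^\circ$ on the complement of $A$, with the empty minor equal to $1$. Choose $A$ to maximize $\Lambda^{-|A|}\mathrm{vol}(A)$. The maximum is positive, so $A$ is nonempty and is reached from every label.

For $b\in A'$ with $A'\supseteq A$, let $\mathrm{esc}(b,A')$ be the probability that the label chain started at $b$ first returns to $A'$ at a label other than $b$. The Schur complement formula gives
$$\mathrm{vol}(A'\setminus\{b\})=\mathrm{vol}(A')\,\mathrm{esc}(b,A').$$

Let $a\in A$ and $b\notin A$. Comparing $A$ with the sets obtained by deleting $a$, adding $b$, and exchanging $a$ for $b$ yields
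$$\mathrm{esc}(a,A)\le\frac1\Lambda,\qquad\mathrm{esc}(b,A\cup\{b\})\ge\frac1\Lambda,\qquad\mathrm{esc}(a,A\cup\{b\})\le\mathrm{esc}(b,A\cup\{b\}).$$
The first inequality is the last claim of the lemma.

Starting from $b$, the mean number of visits to $b$ before reaching $A$ is $1/\mathrm{esc}(b,A\cup\{b\})\le\Lambda$. An excursion from $a$ reaches $b$ with probability at most $\mathrm{esc}(a,A\cup\{b\})$, so it visits $b$ at most once on average. Hence the mean number of marks up to time $L^\circ$ is at most $m\Lambda$ from any state, and at most $m$ from $\mu_a$. Now apply (M1). ∎

For $a\in A$, let $p_a(s)=\mathbb P_a(L^\circ=s,Y^\circ=a)$. By (M3), $p_a(s)\le1/h$. Call a positive integer $q$ a *near-period* of $a$ if $p_a(q\mathbb Z)\ge1-\theta$. The integer $1$ is a near-period.

By Markov's inequality, every near-period satisfies
$$\tfrac12\le p_a\big(q\mathbb Z\cap[1,4\Gamma h]\big)\le4\Gamma/q,$$
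so there are at most $8\Gamma$ of them. Let $d_a$ be their least common multiple. A union bound gives
$$p_a(d_a\mathbb Z)\ge1-8\Gamma\theta=1-\frac1{20k}.\tag{4}$$

**Lemma 3 (Number of phases).** We have $\sum_{a\in A}d_a\le k$.

*Proof.* Otherwise there are $k+1$ distinct pairs $(a,j)$ with $0\le j<d_a$ and $j\le k$. Encode $(a,j)$ by the initial law $\mu_aP^j$.

The decoder receives the state $\tau$ steps later. From that state it simulates rounds, with the first wait uniform on $\{0,\dots,h/2-1\}$. If the first mark in $A$ has label $b$ and occurs after $L'$ steps, it outputs $(b,-\tau-L'\bmod d_b)$.

Since $j+\tau\le h/2$, the combined process is the marked chain from $\mu_a$, conditioned on its first wait lying in $[j+\tau,\,j+\tau+h/2-1]$. This event has probability $1/2$. On it, $L^\circ=j+\tau+L'$, so decoding is correct whenever $Y^\circ=a$ and $d_a\mid L^\circ$.

By (4), each message has error probability at most $1/(10k)$. The errors sum to at most $1/5$, which contradicts $\Theta_k(\tau)\le k+3/4$. ∎

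### B.3 Shaping the arrival time

Fix $a\in A$. Let $\bar p$ be the restriction of $p_a$ to $[1,\Gamma_0h]$. Its mass is at least $1-1/\Lambda-\Gamma/\Gamma_0\ge1-\theta/2$. We identify a sequence with its generating function. Let $\langle\cdot\rangle$ denote distance to the nearest integer, and put
$$y(\xi)=\min\{1,\ h\operatorname{dist}(\xi,d_a^{-1}\mathbb Z)\}.$$

**Lemma 4 (No other resonances).** For every real $\xi$,
$$8\sum_s\bar p(s)\langle s\xi\rangle^2\ge y(\xi)^2/\Gamma_1.$$

*Proof.* It suffices to prove the following implication for $0<\eta\le1/(200\Gamma_0^2)$:
$$\sum_s\bar p(s)\langle s\xi\rangle^2\le\theta\eta^2/2\quad\Longrightarrow\quad\operatorname{dist}(\xi,d_a^{-1}\mathbb Z)\le32\eta/h.$$
Indeed, if the lemma failed, taking $\eta=y(\xi)/(200\Gamma_0^2)$ would give $y(\xi)\le32\eta<y(\xi)$.

Let $\mathcal B=\{1\le s\le\Gamma_0h:\langle s\xi\rangle\le\eta\}$. Markov's inequality gives $p_a(\mathcal B)\ge1-\theta$, so $|\mathcal B|\ge h/2\ge4$. Two elements of $\mathcal B$ therefore differ by some $q$ with $1\le q\le4\Gamma_0$. Put $\alpha=\langle q\xi\rangle\le2\eta$.

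Suppose $\alpha>0$. Along one residue class modulo $q$ in $[1,\Gamma_0h]$, the points $s\xi$ move around $\mathbb R/\mathbb Z$ in equal steps of size $\alpha$. They cover a total distance at most $\alpha\Gamma_0h/q$. Hence they pass through $[-\eta,\eta]$ at most $\alpha\Gamma_0h/q+2$ times, and each passage contains at most $4\eta/\alpha$ points. Summing over the $q$ classes,
$$h/2\le4\eta\Gamma_0h+8q\eta/\alpha .$$
Since $4\eta\Gamma_0\le1/4$, we obtain $\alpha\le32q\eta/h$. This also holds if $\alpha=0$.

Thus $|\xi-j/q|\le32\eta/h$ for some integer $j$. For $s\in\mathcal B$ we get $\langle sj/q\rangle\le33\eta\Gamma_0<1/q$, so $sj/q$ is an integer. The reduced denominator of $j/q$ is therefore a near-period, and it divides $d_a$. ∎

**Lemma 5 (A flat piece of the return law).** There is a polynomial $\rho_a$ with nonnegative coefficients, $\deg\rho_a\lesssim h$ and $\rho_a(1)\gtrsim1$, such that, coefficient by coefficient,
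$$\rho_a(z)\,\chi(z^{d_a})\le p_a(z)^2e^{\Lambda(p_a(z)-1)}.\tag{5}$$

*Proof.* Write $d=d_a$ and
$$\sigma(z)=\bar p(z)^2e^{\Lambda(\bar p(z)-\bar p(1))}=\sum_s\sigma_sz^s.$$
The mass of $\sigma$ is at least $1/4$. After normalization, $\sigma$ is the law of a sum of two independent variables in $[1,\Gamma_0h]$ and an independent compound Poisson variable. This law has mean at most $3\Lambda\Gamma_0h$ and variance at most $4\Lambda(\Gamma_0h)^2$. Chebyshev's inequality gives an integer $s_0\le7\Lambda\Gamma_0h$ with
$$\sigma_{s_0}\ge\frac1{48\sqrt\Lambda\,\Gamma_0h}.$$

Let $0\le j\le2h$. By Lemma 3, $d\le k$, so $|e^{2\pi ijd\xi}-1|\le4\pi k\,y(\xi)$. Fourier inversion, Lemma 4 and the inequality $1-\cos2\pi u\ge8\langle u\rangle^2$ give
$$|\sigma_{s_0+jd}-\sigma_{s_0}|\le4\pi k\int_0^1y(\xi)\,e^{-\Lambda y(\xi)^2/\Gamma_1}\,|\bar p(e^{2\pi i\xi})|^2\,d\xi .$$

The integral over $\{y<1\}$ is at most
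$$\frac{2d}h\int_0^\infty ye^{-\Lambda y^2/\Gamma_1}dy=\frac{d\,\Gamma_1}{\Lambda h}.$$
By Parseval's identity and $\bar p(s)\le1/h$, the integral over $\{y=1\}$ is at most $e^{-\Lambda/\Gamma_1}/h\le\Gamma_1/(\Lambda h)$. The choice of $\Lambda$ now gives
$$|\sigma_{s_0+jd}-\sigma_{s_0}|\le\frac{8\pi k^2\Gamma_1}{\Lambda h}\le\frac{\sigma_{s_0}}2 .$$
Since the coefficients of $\chi$ are at most $1/h$, we have $\sigma(z)\ge\frac12h\sigma_{s_0}z^{s_0}\chi(z^d)$ coefficientwise.

Put $p'=p_a-\bar p$. The probability law $e^{\Lambda(p'(z)-p'(1))}$ has mean at most $\Lambda\Gamma h$. Its truncation $\varrho$ to degrees at most $2\Lambda\Gamma h$ has mass at least $1/2$. Since $\Lambda(1-p_a(1))\le1$, the right side of (5) dominates $e^{-1}\sigma(z)\varrho(z)$. Take
$$\rho_a(z)=\frac{h\sigma_{s_0}}{2e}\,z^{s_0}\varrho(z).\qquad∎$$

### B.4 The stopping time

An *attempt* has three stages.

1. Run fresh rounds from the current state until a mark with some label $a\in A$ appears. Fail if none appears within $\lceil2\Lambda\Gamma h\rceil$ steps.
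2. Draw an independent $N\sim2+\mathrm{Poisson}(\Lambda)$, and continue through the next $N$ marks with labels in $A$. Fail if one of these labels differs from $a$, or if this stage is not completed within $\deg\big(\rho_a(z)\chi(z^{d_a})\big)$ steps.
3. If stage 2 took $s$ steps, accept with probability equal to the ratio of the coefficients of $z^s$ on the left and right sides of (5).

Repeat attempts until one is accepted. Let $L$ be the time of acceptance and $Y$ its label.

Condition on all times and labels up to the end of stage 1. By (M2), without the time limit, the successful duration of stage 2 has the right side of (5) as its generating function. Its accepted duration therefore has generating function $\rho_a(z)\chi(z^{d_a})$. Summing over attempts and over the starting time of stage 2 proves (c). Acceptance depends only on times, labels and independent coins, so (M2) also gives (b).

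By Lemma 2, stage 1 succeeds with probability at least $1/2$. Hence every attempt lasts at most some $\ell_1\lesssim h$ and is accepted with conditional probability at least some $\beta_1\gtrsim1$. Comparison with a geometric variable gives $\mathbb E_xe^{L/\ell}\le2$ for $\ell=\max\{2h,\,2\ell_1/\beta_1\}$. Finally, $L\ge h$ because every round lasts at least $h$ steps. Together with Lemma 3, this proves Proposition 2. ∎

## C Proof of Theorem 1

We use Proposition 2 and the model of Section 5.2. Let
$$\Omega=\{\omega\in\mathbb C:\omega^{d_a}=1\text{ for some }a\in A\}.$$
This set has at most $k$ points, each of order at most $k$. Their arc distances are at least $2\pi/k^2\ge16\pi/h$.

### C.1 Two representations

By Proposition 2(a), for $|z|\le e^{1/\ell}$,
$$\|H(z)\|\le2,\qquad\|F(z)\|\le2,\qquad\|U(z)\|\le e\ell.\tag{6}$$
By Cauchy's estimates, on $\operatorname{Re}\zeta\le1/(2\ell)$ the derivatives of order $j\le2$ of $H(e^\zeta)$ and $F(e^\zeta)$ are $O(\ell^j)$. Those of $U(e^\zeta)$ are $O(\ell^{j+1})$.

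Let $R(z)=\sum_tz^tP^t$ for $|z|<1$. The strong Markov property and Proposition 2(b) give $R=G+H\mu R$. Hence $\mu R=(I-F)^{-1}\mu G$, and
$$R(z)\chi(zP)=G(z)\chi(zP)+\mathcal R(z),\qquad\mathcal R:=H(I-F)^{-1}U .$$

All these series have nonnegative coefficients. Write $[z^t]$ for the coefficient of $z^t$. On the left it is at most $P^t$, with equality for $t\ge\ell$. In $G(z)\chi(zP)$ it has norm at most $\max_x\mathbb P_x(L>t-\ell)$. Therefore
$$\big\|P^t-[z^t]\mathcal R\big\|\le6e^{-t/\ell}\qquad(t\ge0).\tag{7}$$

We next express the model in similar terms. For $\omega\in\Omega$, define the matrix
$$V_\omega\big((a,j),b\big)=\omega^{-j}\,\mathbf 1\{a=b,\ \omega^{d_a}=1\}.$$
By Proposition 2(c), column $b$ of $H(\omega)$ and of $F(\omega)$ vanishes unless $\omega^{d_b}=1$. Using this fact and summing geometric series gives
$$BV_\omega=H(\omega),\qquad WV_\omega=V_\omega F(\omega),\qquad\Sigma V_\omega=\omega^{-1}V_\omega,\qquad M=\sum_{\omega\in\Omega}V_\omega D^{-1}U(\omega).$$

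Put $\mathcal L_\omega=D^{-1}(I-F(\omega))$, so that $\|\mathcal L_\omega\|\le2/h$. Then $KV_\omega=V_\omega e^{-\mathcal L_\omega}$, and
$$B\widetilde P^tM=\sum_{\omega\in\Omega}\omega^{-t}H(\omega)\,e^{-t\mathcal L_\omega}D^{-1}U(\omega).\tag{8}$$

For each fixed $\omega$, we will compare the inverses of
$$Z(\zeta)=I-F(\omega e^\zeta)\qquad\text{and}\qquad\widetilde Z(\zeta)=I-F(\omega)-\zeta D=D(\mathcal L_\omega-\zeta I).$$

### C.2 Resolvent bounds

**Lemma 6 (Polygon bound).** Let $\omega\in\Omega$. Under each $\mathbb P_a$, let $L'\ge0$ be jointly distributed with $(L,Y)$, with $\mathbb E_aL'\ge h$ and $\mathbb E_aL'^2\le2\ell^2$. Define
$$(\mathcal Fu)_a=\mathbb E_a[\omega^Le^{i\vartheta L'}u_Y].$$
If $0<|\vartheta|\le\vartheta_0:=h/(512\pi k^6\ell^2)$, then
$$\|(I-\mathcal F)^{-1}\|\le\frac{16\pi k^2}{h|\vartheta|}.$$

*Proof.* Let $u=\mathcal Fu+f$ with $\|u\|=1$. Consider the support function
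$$S(\phi)=\max_{a,j}\operatorname{Re}(e^{i\phi}\omega^ju_a).$$
It is periodic and $1$-Lipschitz, with maximum $1$. There are at most $k^2$ points $\omega^ju_a$, so the circle splits into at most $k^2$ arcs on each of which $S''=-S$.

We first claim that
$$\int_0^{2\pi}|S'|\ge k^{-2}.\tag{9}$$
This is clear if $\min S\le1/2$. Otherwise $S''\le-1/2$ on every arc, so an arc of length $l$ contributes at least $l^2/8$. The Cauchy–Schwarz inequality then gives (9).

Applying the equation for $u$ at a maximizing pair $(a,j)$ gives
$$S(\phi)\le\mathbb E_aS(\phi+\vartheta L')+\|f\|.$$
Let $\delta=1/(8k^4)$. Suppose $\phi$ is at distance at least $\delta$ from every endpoint of an arc. Then
$$S(\phi+s)\le S(\phi)+sS'(\phi)+2s^2/\delta\qquad\text{for all real }s,$$
by Taylor's formula when $|s|\le\delta$ and by the Lipschitz bound otherwise. At such $\phi$ we obtain
$$-\operatorname{sign}(\vartheta)S'(\phi)\le\epsilon:=\frac{\|f\|+32k^4\ell^2\vartheta^2}{h|\vartheta|}.$$

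The remaining angles have measure at most $2k^2\delta$. Since $\int S'=0$, it follows that $\int|S'|\le4\pi\epsilon+4k^2\delta$. Together with (9), this gives $\epsilon\ge1/(8\pi k^2)$. For $|\vartheta|\le\vartheta_0$ we conclude that $\|f\|\ge h|\vartheta|/(16\pi k^2)$. ∎

Write $\zeta=\alpha+i\vartheta$. Let $\delta_\Omega(\vartheta)$ be the minimum of $1/h$ and the arc distance from $e^{i\vartheta}$ to $\Omega$.

**Lemma 7 (Sector bounds).** There is $c\gtrsim1$, with $c\le h/(2\ell)$, for which the following inverses exist and satisfy the stated bounds.

(i) If $\delta_\Omega(\vartheta)>0$ and $|\alpha|\le c\,\delta_\Omega(\vartheta)$, then $\|(I-F(e^\zeta))^{-1}\|\lesssim1/(h\,\delta_\Omega(\vartheta))$.

(ii) If $\zeta\ne0$ and $\alpha\le c|\vartheta|$, then $\|\widetilde Z(\zeta)^{-1}\|\lesssim1/(h|\zeta|)$.

(iii) On $\mathcal D=\{\zeta\ne0:\ \alpha\le c|\vartheta|,\ |\alpha|\le1/h,\ |\vartheta|\le1/h\}$, we also have $\|Z(\zeta)^{-1}\|\lesssim1/(h|\zeta|)$.

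*Proof.* First let $\alpha=0$, and note that $1/h\lesssim\vartheta_0<1/h$.

If $\delta_\Omega(\vartheta)\le\vartheta_0$, then (i) is Lemma 6 with $L'=L$, applied at the nearest point of $\Omega$. Otherwise we use the elementary bound
$$|\mathrm u_h(e^{i\phi})|\le1-c_1\min\{1,h|\phi|\}^2\qquad(|\phi|\le\pi),$$
where $c_1>0$ is absolute. By Proposition 2(c),
$$\|F(e^{i\vartheta})\|\le\max_a|\chi(e^{id_a\vartheta})|\le1-c_1(h\vartheta_0)^2,$$
which gives (i) in this range.

For (ii), write
$$\widetilde Z(i\vartheta)=(I-i\vartheta D)(I-\mathcal F),\qquad\mathcal F=(I-i\vartheta D)^{-1}F(\omega).$$
This is the operator of Lemma 6 when $L'$ is exponential with mean $D_a$ and independent of $(L,Y)$. That covers $|\vartheta|\le\vartheta_0$. For larger $|\vartheta|$, use
$$\|\widetilde Z(i\vartheta)u\|\ge\big(\sqrt{1+h^2\vartheta^2}-1\big)\|u\|\gtrsim h|\vartheta|\,\|u\|.$$

Changing the real part from $0$ to $\alpha$ changes each matrix by $O(\ell|\alpha|)$. For a sufficiently small $c\gtrsim1$, a Neumann series proves (i). It also proves (ii) and (iii) when $|\alpha|\le c|\vartheta|$.

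Finally, suppose $\alpha<-c|\vartheta|$, so that $|\alpha|\gtrsim|\zeta|$. In this case the bounds follow from $\|F(\omega e^\zeta)\|\le e^{-h|\alpha|}$ and $\|\widetilde Z(\zeta)u\|\ge h|\alpha|\,\|u\|$. ∎

### C.3 Comparison of the resolvents

Each inverse may be of size $1/(h|\zeta|)$. The next lemma shows that their difference is only logarithmic.

**Lemma 8 (Resolvent comparison).** For $\zeta\in\mathcal D$,
$$\|Z(\zeta)^{-1}-\widetilde Z(\zeta)^{-1}\|\lesssim\log\Big(2+\frac1{h|\zeta|}\Big).$$

*Proof.* Put $\epsilon=h|\zeta|$ and $\psi=\log(2+1/\epsilon)$. Taylor's formula gives
$$\widetilde Z-Z=\zeta\Delta+O(\ell^2|\zeta|^2),\qquad(\Delta u)_a=\mathbb E_a\big[L(\omega^Lu_Y-u_a)\big].$$
In the identity $Z^{-1}-\widetilde Z^{-1}=Z^{-1}(\widetilde Z-Z)\widetilde Z^{-1}$, the quadratic term contributes $\lesssim1$ by Lemma 7.

Fix $f$ with $\|f\|\le1$, and let $u=\epsilon\widetilde Z^{-1}f$. It remains to prove
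$$\|Z^{-1}\Delta u\|\lesssim h\psi.\tag{10}$$
By Lemma 7,
$$\|u\|\lesssim1,\qquad\|u-F(\omega)u\|=\|\epsilon f+\zeta Du\|\lesssim\epsilon.\tag{11}$$

*Reduction to a positive kernel.* Let
$$Z_*=(1+\epsilon)I-F(\omega),\qquad\mathcal G=\big((1+\epsilon)I-F(1)\big)^{-1}.$$
The matrix $\mathcal G$ is nonnegative, has row sums $1/\epsilon$, and dominates $Z_*^{-1}$ entrywise in absolute value. Since $\|Z_*-Z\|\lesssim\epsilon$, Lemma 7 gives $\|Z^{-1}Z_*\|\lesssim1$. Hence
$$\|Z^{-1}\Delta u\|\lesssim\big\|\mathcal G\,|\Delta u|\big\|.\tag{12}$$

*Total variation.* Let $g_a=\mathbb E_a|\omega^Lu_Y-u_a|$, and define
$$\varphi(v)=\sum_{b\in A}\ \sum_{j=0}^{\operatorname{ord}(\omega)-1}|v-\omega^ju_b|,\qquad\varphi_a=\varphi(u_a).$$
The function $\varphi$ is invariant under multiplication by $\omega$. Therefore
$$\sum_bF(1)_{ab}\varphi_b-\varphi_a=\mathbb E_a\varphi(\omega^Lu_Y)-\varphi(u_a).$$

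On the right, the summand $(b,j)=(a,0)$ contributes exactly $g_a$. By Jensen's inequality, each other summand contributes at least $-\|u-F(\omega)u\|$. Writing $\boldsymbol\varphi=(\varphi_a)$, we obtain
$$g\le(F(1)-I)\boldsymbol\varphi+k^2\|u-F(\omega)u\|\,\mathbf 1 .$$
The matrix $\mathcal G(F(1)-I)=\epsilon\mathcal G-I$ has norm at most $2$, and $\|\boldsymbol\varphi\|\le2k^2\|u\|$. By (11),
$$\|\mathcal Gg\|\lesssim1.\tag{13}$$

*Long excursions.* Proposition 2(a) gives $\mathbb E_a[L;L>2\ell\psi]\le4\ell e^{-\psi}\le4\ell\epsilon$. Hence
$$|\Delta u|\le2\ell\psi\,g+8\ell\epsilon\|u\|\,\mathbf 1 .$$
Substituting this into (12) and using (13) proves (10). ∎

Set $\widetilde{\mathcal R}_\omega(\zeta)=H(\omega)\widetilde Z(\zeta)^{-1}U(\omega)$. Replacing $\omega e^\zeta$ by $\omega$ changes $H$ by $O(\ell|\zeta|)$ and $U$ by $O(\ell^2|\zeta|)$. Lemmas 7 and 8 and (6) therefore give
$$\|\mathcal R(\omega e^\zeta)-\widetilde{\mathcal R}_\omega(\zeta)\|\lesssim h\log\Big(2+\frac1{h|\zeta|}\Big)\qquad(\zeta\in\mathcal D).\tag{14}$$

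### C.4 Return to the time domain

Bounds (1) and (2) are trivial for $t<h$, so let $t\ge h$.

*The contours.* Let $\mathcal C\subset\mathcal D$ be the polygonal path from $(c-i)/h$ through $-1/t$ to $(c+i)/h$. Its points are
$$\zeta=-\frac{1-s}t+\frac{s(c\pm i)}h,\qquad0\le s\le1.$$
It follows that
$$|\zeta|\ge\frac1{4t}\ \text{ on }\mathcal C,\qquad\int_{\mathcal C}|e^{-t\zeta}|\,|d\zeta|=O\Big(\frac1{ct}\Big).\tag{15}$$

Let $\mathcal C_P$ be the counterclockwise circle $|z|=e^{c/h}$, with the arc of angular half-width $1/h$ around each $\omega\in\Omega$ replaced by $\omega e^{\mathcal C}$. The function $\mathcal R$ is analytic in the open unit disk. By Lemma 7(i), it is also analytic at all other points on and inside $\mathcal C_P$. The point $z=1$ lies outside this contour.

Let $\mathcal C_M$ be the clockwise closed path obtained by continuing $\mathcal C$ through
$$\frac{c+3i}h,\quad\frac{3+3i}h,\quad\frac{3-3i}h,\quad\frac{c-3i}h,\quad\frac{c-i}h.$$
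By Lemma 7(ii) and $\|\mathcal L_\omega\|\le2/h$, it encloses $0$ and the spectrum of every $\mathcal L_\omega$.

For $w(z)=1$ or $w(z)=z/(1-z)$, define
$$\mathcal J(w)=\frac1{2\pi i}\oint_{\mathcal C_P}w(z)z^{-t}\mathcal R(z)\frac{dz}z,$$
$$\widetilde{\mathcal J}(w)=\sum_{\omega\in\Omega}\frac1{2\pi i}\oint_{\mathcal C_M}w(\omega e^\zeta)(\omega e^\zeta)^{-t}\widetilde{\mathcal R}_\omega(\zeta)\,d\zeta .$$
Let $w_{\max}$ be the largest value of $|w|$ in these integrals. We claim that
$$\|\mathcal J(w)-\widetilde{\mathcal J}(w)\|\lesssim w_{\max}\,\frac ht\log\Big(2+\frac th\Big).\tag{16}$$

*The common part.* The contributions along $\mathcal C$ satisfy (16) by (14) and (15).

*The rest of $\mathcal C_M$.* Here $\|\widetilde Z^{-1}\|\lesssim1$, either by Lemma 7(ii) or because $|\zeta|\ge3/h$. Thus $\|\widetilde{\mathcal R}_\omega\|\lesssim h$. This part has length $O(1/h)$ and satisfies $\operatorname{Re}\zeta\ge c/h$, so it contributes $\lesssim w_{\max}e^{-ct/h}$.

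*The circular arcs of $\mathcal C_P$.* Here $\|(I-F)^{-1}\|\lesssim1$ by Lemma 7(i). Fix a state $x$ and a vector $f$ with $\|f\|\le1$. The coefficients of $H_{xa}$ are at most $1/h$ by Proposition 2(c). Also $|U_sf|\le U_s\mathbf 1\le\mathbf 1$.

Since $e^{2c/h}\le e^{1/\ell}$, Parseval's identity and (6) bound the mean squares of $H_{xa}$ and $(Uf)_b$ on $|z|=e^{c/h}$ by $2/h$ and $e\ell$, respectively. By the Cauchy–Schwarz inequality, the arcs contribute $\lesssim w_{\max}e^{-ct/h}$. As $e^{-ct/h}\lesssim h/t$, this proves (16).

*Proof of (1).* Take $w=1$. Then $\mathcal J(w)=[z^t]\mathcal R$. Cauchy's formula for $e^{-t\mathcal L_\omega}$ and (8) give $\widetilde{\mathcal J}(w)=B\widetilde P^tM$. Now combine (7) and (16).

*Proof of (2).* Take $w(z)=z/(1-z)$. Every $z$ in the integrals satisfies $|\log z|\ge1/(4t)$, so $w_{\max}=O(t)$. We have
$$\mathcal J(w)=\sum_{s<t}[z^s]\mathcal R,$$
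which is within $O(\ell)$ of $\sum_{s<t}P^s$ by (7). Since $\sum_{s<t}z^{-s}=w(z)(z^{-t}-1)$,
$$\sum_{s<t}B\widetilde P^sM=\widetilde{\mathcal J}(w)-\sum_{\omega\in\Omega}\frac1{2\pi i}\oint_{\mathcal C_M}w(\omega e^\zeta)\widetilde{\mathcal R}_\omega(\zeta)\,d\zeta .$$

In $|\zeta|\le5/h$, the last integrand can be singular only at $0$ and on the spectrum of $\mathcal L_\omega$. We may therefore replace $\mathcal C_M$ by the circle $|\zeta|=3/h$. There $|w|=O(h)$ and $\|\widetilde{\mathcal R}_\omega\|=O(\ell)$, so the last sum is $\lesssim h$. Now (16) gives (2). ∎

## D Remaining proofs for Sections 3 and 4

### D.1 Proof of Theorem 2

Fix $x_0,\dots,x_k$ and a partition $S_0,\dots,S_k$ of $\mathcal S$. Since $\dim\mathcal V\le k$, there are scalars $c_i$, not all zero, such that $\sum_ic_iv(x_i)=0$ for every $v\in\mathcal V$.

Let $f=\bar c_i/|c_i|$ on $S_i$, with $f=0$ there if $c_i=0$. By (3),
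$$\tfrac12\sum_i|c_i|\ge\operatorname{Re}\sum_ic_iP^tf(x_i)\ge\sum_i|c_i|\big(2P^t(x_i,S_i)-1\big).$$
Hence $P^t(x_i,S_i)\le3/4$ for some $i$. Maximizing over states and partitions gives $\Theta_k(t)\le k+3/4$.

Thus the first time in the theorem is at most the second. The second is at most the third, by taking $\mathcal V=\operatorname{range}(B)$. The third is $\lesssim\tau_k$ by (1). ∎

### D.2 Proof of Proposition 1

(a) Take the states $0,\dots,m$, with $m$ absorbing. From $j<m$, move to $j+1$ or to $0$ with equal probability. Among any three rows, two overlap in mass at least $1/2$, so $\tau_2=1$.

Let $S_t=\mathbb P_0(X_t\ne m)$. Then $S_t=1$ for $t<m$, and
$$S_t=\sum_{j=1}^m2^{-j}S_{t-j}\qquad(t\ge m).$$
Let $\rho\in(0,1)$ solve $\sum_{j=1}^m(2\rho)^{-j}=1$. The sum equals $1-2^{-m}$ at $\rho=1$, and its derivative on $[3/4,1]$ lies between two negative absolute constants. For large $m$, therefore, $1-\rho$ is of order $2^{-m}$.

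Start a walk at $t\ge m$ that steps down by $j$ with probability $(2\rho)^{-j}$. Let $m-N$ be its first position below $m$. The recursion for $S_t\rho^{-t}$ gives
$$S_t=\rho^{t-m}\,\mathbb E\rho^N.$$
Each position is visited at most once, so $\mathbb P(N=i)\le\sum_{j\ge i}(2/3)^j$. Thus $\mathbb EN=O(1)$ and $S_t=\rho^{t-m}+O(2^{-m})$.

A $2$-state model predicts $S_t$ by $a+b\lambda^t$, where $a\ge0$ is the Cesàro limit of the prediction and $a+b\le1$. Let $\delta$ be $2^{-m}$ plus the supremum in the proposition. Since $S_t\to0$, we have $a\le\delta$. Hence
$$b\lambda^t=\rho^{t-m}+O(\delta)\qquad\text{for }t\in\{2^m,2^{m+1}\},$$
and $\rho^{t-m}$ is bounded below by an absolute constant at both times.

If $\delta$ exceeds a small absolute constant, the claim holds. Otherwise,
$$1\ge b=\frac{(b\lambda^{2^m})^2}{b\lambda^{2^{m+1}}}=\rho^{-m}+O(\delta)\ge1+m(1-\rho)-O(\delta).$$
So $\delta$ is at least a constant multiple of $m2^{-m}$, which proves (a) for large $m$.

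(b) Let $n=k+2$, $p=1-1/(4k)$, and $P=pI+(1-p)\mathbf 1\mathbf 1^\top/n$. Then $\Theta_k(1)\le kp+1=k+3/4$.

For any $k$-state model there is $f\ne0$ with $Mf=0$ and $\mathbf 1^\top f=0$. Since $P^tf=p^tf$, the error is at least $p^t\ge1/2$ for $t\le2k$. ∎

### D.3 Proof of Corollary 1

The return bound is (2). A discounted value is the average of $J_T$ over a geometric horizon of mean $1/(1-\gamma)$, so Jensen's inequality gives the second bound.

Dividing (2) by $t$ and letting $t\to\infty$ gives the identity for the gain. Applying (1) at the times $t+jq$ and letting $j\to\infty$ gives the identity for the peripheral profile. ∎

### D.4 Proof of Corollary 2

Put $g=1-|\lambda_{k+1}|$.

*Upper bound.* Assume $g>0$, and let
$$\mathfrak b(z)=\prod_{j>k}\frac{z-\lambda_j}{1-\bar\lambda_jz}=\sum_{i\ge0}b_iz^i .$$
The matrix $\mathfrak b(P)$ has rank at most $k$, because its numerator annihilates an invariant subspace of dimension $n-k$.

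Let $\varrho=1+g/2$. The absolute coefficients of the $j$th factor, weighted by $\varrho^i$, sum to
$$|\lambda_j|+\frac{(1-|\lambda_j|^2)\varrho}{1-|\lambda_j|\varrho}\le7 .$$
Hence $\sum_i|b_i|\varrho^i\le7^{n-1}$.

Put $q(z)=\sum_{i\le t}\bar b_iz^{t-i}$. On the unit circle $|\mathfrak b|=1$, so
$$z^t-\mathfrak b(z)q(z)=\mathfrak b(z)\sum_{i>t}\bar b_iz^{t-i}.$$
The left side is therefore a power series whose absolute coefficients sum to at most $49^{n-1}\varrho^{-t}$. Since $\|P\|=1$ and $\log\varrho\ge g/3$,
$$\|P^t-\mathfrak b(P)q(P)\|\le\tfrac12\qquad\text{for }t=\lceil12n/g\rceil.$$
Theorem 2 gives $\tau_k\le13n/g$.

*Lower bound.* We may assume that $\tau_k<\infty$ and $\lambda_{k+1}\ne0$. Schäffer's inequality [21] states that an invertible operator $S$ on a complex normed space of dimension $N$ satisfies
$$|\det S|\,\|S^{-1}\|\le\sqrt{eN}\,\|S\|^{N-1}.$$

By (1), there is $t\lesssim\tau_k$ at which the error of the model is at most $\eta=1/(2\sqrt{e(k+1)})$. Choose a $P$-invariant complex subspace of dimension $k+1$ on which $P$ has eigenvalues $\lambda_1,\dots,\lambda_{k+1}$. Let $S$ be the restriction of $P^t$ to it, with the supremum norm.

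This subspace contains a nonzero vector in $\ker M$, so $\|S^{-1}\|\ge1/\eta$. Since $\|S\|\le1$,
$$1-t(k+1)g\le|\lambda_{k+1}|^{t(k+1)}\le|\det S|\le\tfrac12 .$$
Thus $1/g\le2t(k+1)\lesssim\tau_k$. ∎
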